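# CutSketch: Meeting the MinMax Cut Bound for Unbiased Aggregation on Every Undirected Network, with Polylogarithmic Bandwidth Overhead

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In global aggregation, a central device estimates the sum of vectors held by many local devices. MinMax Sampling gives the smallest maximum variance of an unbiased sample sent over one link. We ask what a whole network can achieve when links have unequal capacities and devices may relay, merge and interact.

We define the *MinMax cut bound*. Choose disjoint groups of devices, and charge each group the MinMax variance of its exact sum at the capacity of its boundary. The bound is the largest total charge. Our scheme, CutSketch, is unbiased and meets this bound on every undirected network and every bounded integer input, up to an inverse-polynomial additive term. It uses public coins, knows the capacities, and exceeds them by a polylogarithmic factor. Conversely, every unbiased interactive protocol incurs the bound, up to a logarithmic factor in bandwidth, on some input obtained by permuting and negating local entries.

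For frequency vectors over a large universe, we also prove a lower bound against biased protocols. This determines the optimal mean squared error of frequency estimation on every undirected network, up to polylogarithmic factors in error and bandwidth.

## 1 INTRODUCTION

### 1.1 Background and Motivation

Many geo-distributed systems need the sum $V=\sum_i V_i$ of long vectors stored on different devices. Zhao et al. [1] study three instances: gradients in federated learning, access counts in distributed state aggregation, and level-by-level summaries in hierarchical aggregation. They ask for a scheme that is **fast** on local devices, **adaptive** to unequal bandwidth, and **accurate**, meaning unbiased with a small maximum variance.

Their optimality theorem concerns one device and one link. In a wide-area network, devices share bottlenecks, several routes lead to the center, and relays can combine what they receive. This raises the following question.

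> Given a network and the vectors on its devices, how accurately can the center learn their sum?

### 1.2 Limitations of Prior Art

**Sampling-based schemes:** The schemes in [1–3] give each device its own channel to the center. They can be repeated at every relay, but the relay then spends its bandwidth on sampling noise. With one relay and $N$ leaves, this can lose a factor $\Omega(N)$ in variance (Section 4).

**Sketch-based schemes:** Linear sketches and mergeable summaries [5, 6] do not lose accuracy at relays, and they run on any graph [7]. However, all devices use one sketch size, so the worst-connected device limits the accuracy for everyone's data.

**Topology-aware bounds:** Tight results for general graphs are known for a number of exactly computed functions [8, 9]. They do not say how the error of an approximate sum depends on the data and the capacities.

### 1.3 Our Proposed Algorithm

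Let $C(x,K)$ be the variance of optimal MinMax Sampling on a vector $x$ with $K$ samples. For a set $S$ of local devices, let $V_S$ be their sum and $c(S)$ the capacity of the links leaving $S$. The MinMax cut bound is

$$\Phi=\max_{S_1,\dots,S_\nu\ \text{disjoint}}\ \sum_{a=1}^{\nu} C\big(V_{S_a},c(S_a)\big).$$

This bound is optimistic. It lets each group compute its exact sum for free and use its entire boundary. Nevertheless, CutSketch meets it with polylogarithmically more bandwidth, knowing only the range of the entries. The construction has three parts.

1. **Lossless merging of unequal tables.** We correlate the signs of Count sketches of different sizes. Many small tables then merge into one larger table without changing the sum of their estimates, and the errors caused by different bottlenecks are uncorrelated.
2. **Peeling at bottlenecks.** An entry may be small on every device and large in a partial sum. Each bottleneck finds such entries in its noisy tables and forwards them explicitly. We show that the noise does not compound across levels.
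3. **Relays as circuits.** A well-connected group may have no member that can receive all of its traffic. We write the relay as a circuit of near-linear size and scatter its gates over the group.

### 1.4 Main Contribution

- With public coins, known capacities and polylogarithmic bandwidth overhead, CutSketch has variance at most $\Phi$ plus a negligible term, on every undirected network and every bounded integer input (Theorem 3.7).
- Up to this overhead and additive term, no unbiased protocol has a smaller worst-case variance on any class of such inputs that is closed under permuting and negating local entries (Theorem 3.9).
- We derive near-tight bounds for independent random gradients and for frequency estimation. On trees of constant depth, we also remove the need to know the capacities (Section 4).

We count bits per link and do not model latency. The polylogarithmic factors are not optimized, and we report no experiments.

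## 2 PRELIMINARY

The network $G$ is a connected undirected graph on $n\ge2$ nodes. One node $z$ is the center, and the others are local devices. Link $e$ has an integer capacity $1\le c_e\le c_{\max}$. Device $i$ holds $V_i\in\{-W,\dots,W\}^m$, where $m\ge2$ and $W\ge1$. Unmarked norms are Euclidean.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $\mathbf V$ | The input, that is, the tuple of local vectors |
| $V_S$, $V$ | The sum over a set $S$ of devices, and over all devices |
| $c(S)$ | The total capacity of links with exactly one end in $S$ |
| $x_{-k}$ | The vector $x$ with its $k$ largest entries in magnitude set to zero |
| $\ell$ | The length $\lfloor\log_2 m\rfloor+1$ of an index |
| $\delta$ | An additive tolerance in $(0,1]$ |
| $\Lambda$ | $\log_2(nmWc_{\max}/\delta)$ |

**Protocol model:** A protocol with *bandwidth* $\lambda c$ sends at most $\lambda c_e$ bits over each link $e$, counting both directions. It may use public and private coins and any finite number of rounds. The public coins and the earlier bits on a link determine whether that link carries a bit in a given round, and in which direction. The center outputs $\hat V$. The protocol is *unbiased* on an input if $E\hat V=V$ on that input.

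**Definition 2.1. (MinMax variance)**

$$C(x,K)=\inf\Big\{C>0:\ \sum_j \frac{x_j^2}{x_j^2+C}\le K\Big\}.$$

By [1, Theorem 3.5], this is the least maximum variance of an unbiased sample of $x$ with expected size at most $K$.

**Definition 2.2. (MinMax cut bound)** $\Phi(\mathbf V;c)$ is the maximum of $\sum_a C(V_{S_a},c(S_a))$ over all families of disjoint nonempty sets of local devices.

**Lemma 2.3.** *For integers $k\ge1$ and reals $\lambda\ge1$:*

(a) $C(x,\lambda k)\le C(x,k)/\lambda$.

(b) $C(x,2k)\le\|x_{-k}\|^2/k$ *and* $\|x_{-2k}\|^2/(2k)\le C(x,k)$.

(c) $C(x,k)\le\min\{\|x\|^2/k,\ \|x\|_1^2/(4k^2)\}$.

*Proof.* Let $f(C)$ be the sum in Definition 2.1. Part (a) follows from $f(C/\lambda)\le\lambda f(C)$.

The first half of (b) follows from $f(C)\le k+\|x_{-k}\|^2/C$. For the second half, suppose $f(C)\le k$. Fewer than $2k$ entries have $x_j^2>C$. Every other entry satisfies $x_j^2\le 2Cx_j^2/(x_j^2+C)$, so their squares sum to at most $2Ck$.

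For (c), each term of $f(C)$ is at most $x_j^2/C$ and at most $|x_j|/(2\sqrt C)$. □

## 3 CUTSKETCH

We first describe CutSketch on a hierarchy of ideal relays. We then implement these relays in an arbitrary network. Finally, we prove the lower bound.

### 3.1 Hierarchical Version

**Hierarchy:** A hierarchy is a rooted tree with $h=O(n)$ levels, whose nodes we call *clusters*. The root $o$ has level 1. Each local device is attached to one cluster. Let $U_u$ be the sum of the vectors attached to $u$. Let $S_u$ be the set of devices attached in the subtree of $u$, which we require to be nonempty. There are at most $nh$ clusters. We write $v\prec u$ if $v$ is a proper descendant of $u$.

**Table sizes:** Put $A=1200(2\ell+1)$, and let $\beta$ be the least power of two that is at least $3Ah$. Fix powers of two $K_u^*\ge2\beta c(S_u)$. Set $K_o=K_o^*$, and set $K_v=\min(K_v^*,K_u)$ for each child $v$ of $u$. Write $K_u=2^{d_u}$.

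A cluster is *narrow* if it is the root or if its size is smaller than its parent's. A narrow cluster has $K_u=K_u^*$. A *table* of $u$ is an integer array indexed by $\mathbb F_2^{d_u}$.

**Coin sets:** A coin set consists of the following independent uniform choices:

- for each index $j$, a sign $s_j\in\{\pm1\}$ and a hash $g_j\in\mathbb F_2^{d_o}$;
- for each cluster $v$ with parent $u$, a *shift* $\rho_v\in\mathbb F_2^{d_u}$ whose first $d_v$ bits are zero.

Let $g_j^u$ be the first $d_u$ bits of $g_j$. Each cluster has its own signs, defined by $s_j^o=s_j$ and

$$s_j^v=s_j^u\,(-1)^{\langle\rho_v,\,g_j^u\rangle}\qquad\text{for a child $v$ of $u$.}$$

We use three linear maps. They sketch a vector, read a table, and lift a child's table to its parent:

$$\mathrm{sk}_u(x)[b]=\sum_{j:\,g_j^u=b}s_j^ux_j,\qquad \mathrm{rd}_u(Y)_j=s_j^u\,Y[g_j^u],$$

$$\mathrm{lift}_v(Y)[b]=(-1)^{\langle\rho_v,b\rangle}\,Y[\text{first $d_v$ bits of $b$}].$$

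These definitions give

$$\mathrm{rd}_u\circ\mathrm{lift}_v=\mathrm{rd}_v. \tag{1}$$

**Example of lifting:** Take the child table $(3,-1)$ and the shift $\rho_v=01$. The lifted table has entries $(3,-3,-1,1)$ in cells $00,01,10,11$. An index hashed to $01$ has opposite signs in the two clusters, so it reads the same number from both tables.

Let $P_u=\mathrm{rd}_u\circ\mathrm{sk}_u$. Put $D_o=P_o-I$, and put $D_v=P_v-P_u$ for a child $v$ of $u$. If $v$ is not narrow, then $D_v=0$.

**Lemma 3.1.** *For fixed vectors $q$ and $x_u$, the variables $\langle q,D_ux_u\rangle$ have mean zero and are pairwise uncorrelated. For fixed $x$, both $\langle q,D_ux\rangle$ and $\langle q,(P_u-I)x\rangle$ have second moment at most $2\|q\|^2\|x\|^2/K_u$.*

*Proof.* For a child $v$ of $u$,

$$(P_v)_{jj'}=s_j^us_{j'}^u\,\mathbf 1[g_j^v=g_{j'}^v]\,(-1)^{\langle\rho_v,\ g_j^u+g_{j'}^u\rangle}.$$

Averaging over $\rho_v$ turns the last factor into the indicator that the remaining $d_u-d_v$ bits agree. The result is $(P_u)_{jj'}$. Thus $D_v$ has mean zero given all coins other than $\rho_v$. Also $ED_o=0$, because the signs are independent.

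Of two distinct clusters, one is not an ancestor of the other; call it $v$. The other cluster's matrix does not involve $\rho_v$, so the two variables are uncorrelated.

Given the hashes and shifts, the signs $s_j^u$ are independent and uniform. Hence

$$E\langle q,(P_u-I)x\rangle^2=\frac1{K_u}\sum_{j<j'}(q_jx_{j'}+q_{j'}x_j)^2\le\frac{2\|q\|^2\|x\|^2}{K_u}.$$

Finally, $P_u-I$ is the sum of the matrices $D$ of $u$ and its ancestors. The corresponding terms are uncorrelated, so each obeys the same bound. □

**Aggregation process:** Let $L=O(\Lambda)$ be the least odd integer with $8n^4h^2m^2W^2e^{-L/4}\le\delta$. We draw one *final* coin set, and $L$ *search* coin sets for each level, all independently.

We also use $2\ell+1$ *masks*. These are the identity and the maps $M_{t,0},M_{t,1}$ for $1\le t\le\ell$. The map $M_{t,b}$ keeps the entries whose index has $t$-th bit $b$ and sets the others to zero.

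**Algorithm 1: CutSketch at a cluster $u$ of level $l$.**

1. **Merge.** For every mask $M$, and every coin set that is final or has level at most $l$, compute
$$X_u^M=\sum_{v\text{ child of }u}\mathrm{lift}_v(Y_v^M)+\mathrm{sk}_u\Big(M\Big(U_u+\sum_{v\text{ child of }u}H_v\Big)\Big).$$
2. **Search.** If $u$ is not narrow, set $H_u=0$. Otherwise use the $L$ coin sets of level $l$ as follows.
   - For each coin set and cell $b$, form the index whose $t$-th bit is 1 exactly when $|X_u^{M_{t,1}}[b]|>|X_u^{M_{t,0}}[b]|$. The valid indices obtained are the *candidates*.
   - For each candidate $j$, let $\tilde x_j$ be the median of the $L$ values $\mathrm{rd}_u(X_u^I)_j$, clipped to $[-nW,nW]$. For other indices let $\tilde x_j=0$.
   - Let $H_u$ keep the $K_u/\beta$ entries of $\tilde x$ that are largest in magnitude.
3. **Peel.** Output $H_u$ as a list. For every mask, and every coin set that is final or has level less than $l$, output $Y_u^M=X_u^M-\mathrm{sk}_u(MH_u)$.

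The center returns $\hat V=H_o+\mathrm{rd}_o(Y_o^I)$, using the final coin set.

For the analysis, define the residual $R_u=V_{S_u}-H_u$. For narrow $u$, put

$$e_u=\frac{\|R_u\|^2}{K_u},\qquad N_u=\sum_{v\prec u,\ v\text{ narrow}}e_v.$$

By induction from the leaves, $R_u$ depends only on the search coin sets whose level is at least that of $u$.

**Lemma 3.2.** *For every mask and coin set used at $u$,*

$$\mathrm{rd}_u(X_u^M)=P_uMV_{S_u}+\sum_{v\prec u}D_vMR_v .$$

*Consequently, for the final coin set,*

$$\hat V-V=\sum_u D_uR_u. \tag{2}$$

*Proof.* We use induction. Step 3 and the claim for a child $v$ give

$$\mathrm{rd}_v(Y_v^M)=P_vMR_v+\sum_{v'\prec v}D_{v'}MR_{v'}.$$

Apply $\mathrm{rd}_u$ to Step 1, and use (1) and $P_v=P_u+D_v$. The terms containing $P_u$ add up to

$$P_uM\Big(U_u+\sum_v(H_v+R_v)\Big)=P_uMV_{S_u}.$$

This also covers leaves. At the root, $\hat V=H_o+P_oR_o+\sum_{v\prec o}D_vR_v$ and $V=H_o+R_o$, which gives (2). □

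**Lemma 3.3.** *Let $u$ be narrow. With probability at least $1-me^{-L/4}$,*

$$e_u\le\frac A\beta\Big(C\big(V_{S_u},c(S_u)\big)+N_u\Big). \tag{3}$$

*Proof.* Condition on the search coin sets of deeper levels. This fixes $R_v$ for all $v\prec u$. Put $x=V_{S_u}$, $k=K_u/\beta$, and

$$\theta^2=32(2\ell+1)\big(\|x_{-k}\|^2/K_u+N_u\big).$$

Fix an index $j$ and one coin set of the level of $u$. By Lemma 3.2, the error $\mathrm{rd}_u(X_u^M)_j-(Mx)_j$ is the $j$-th entry of

$$(P_u-I)M(x-x_{-k})+(P_u-I)Mx_{-k}+\sum_{v\prec u}D_vMR_v .$$

The first term contributes zero for all masks, unless $j$ shares its cell with another of the $k$ largest entries. This has probability at most $k/K_u\le1/16$. By Lemma 3.1, the rest has second moment at most $2(\|x_{-k}\|^2/K_u+N_u)$.

Call the coin set *good for $j$* if all $2\ell+1$ errors are at most $\theta$ in magnitude. By Chebyshev's inequality and a union bound, it is good with probability at least $7/8$. By Hoeffding's inequality, with probability at least $1-me^{-L/4}$, more than half of the $L$ coin sets are good for each $j$. Assume this event.

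Every median is then within $\theta$ of $x_j$, and clipping cannot increase its error. Suppose $|x_j|>2\theta$, and take a coin set that is good for $j$. In the cell of $j$, every mask that keeps $j$ gives magnitude greater than $\theta$, and every other mask gives magnitude at most $\theta$. So $j$ is a candidate. It follows that $\|\tilde x-x\|_\infty\le2\theta$.

Let $T$ and $T^*$ index the $\min(k,m)$ largest entries of $\tilde x$ and of $x$. Pair each $j\in T^*\setminus T$ with a distinct $j'\in T\setminus T^*$. Then $|x_j|\le|x_{j'}|+4\theta$, so

$$\sum_{j\in T^*\setminus T}x_j^2\le2\|x_{-k}\|^2+32k\theta^2 .$$

The indices in $T$ contribute at most $4k\theta^2$ to $\|R_u\|^2$. Those outside $T\cup T^*$ contribute at most $\|x_{-k}\|^2$. Therefore

$$\|R_u\|^2\le3\|x_{-k}\|^2+36k\theta^2\le A\big(\|x_{-k}\|^2+kN_u\big).$$

Since $u$ is narrow, $k\ge2c(S_u)$. Lemma 2.3(b) gives $\|x_{-k}\|^2/k\le C(x,c(S_u))$. Dividing by $K_u=\beta k$ proves (3). □

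**Theorem 3.4.** *On every input, $E\hat V=V$. For every fixed unit vector $q$,*

$$\mathrm{Var}\langle q,\hat V\rangle\le\frac1h\sum_uC\big(V_{S_u},c(S_u)\big)+\delta\le\Phi(\mathbf V;c)+\delta. \tag{4}$$

*Proof.* The residuals are independent of the final coin set. Let $Z=\sum_{u\text{ narrow}}e_u$. By (2) and Lemma 3.1, the estimate is unbiased and $\mathrm{Var}\langle q,\hat V\rangle\le2EZ$.

With probability at least $1-nhme^{-L/4}$, inequality (3) holds at every narrow cluster. Each $e_v$ occurs in at most $h$ of the sums $N_u$, and $A/\beta\le1/(3h)$. Summing (3) gives

$$Z\le\frac1{3h}\sum_uC\big(V_{S_u},c(S_u)\big)+\frac Z3 .$$

Thus $2Z\le\frac1h\sum_uC(V_{S_u},c(S_u))$ on this event.

In all cases, clipping gives $\|R_u\|^2\le4mn^2W^2$, so $2Z\le8n^3hmW^2$. By the choice of $L$, the complementary event contributes at most $\delta$ to $2EZ$.

Finally, the sets $S_u$ on one level are disjoint, so each level contributes at most $\Phi(\mathbf V;c)$ to the sum in (4). □

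**Variance of CutSketch (Theorem 3.4):** Taking $q$ to be a coordinate vector bounds the maximum variance. The bound involves the actual partial sums. It therefore benefits from skew, overlap and cancellation among devices, although the scheme knows none of these in advance.

### 3.2 Network Version

We obtain the hierarchy from Räcke's decomposition [10], in the following form.

**Theorem 3.5 ([11, 12]).** *Every connected undirected capacitated graph on $n$ nodes has a rooted tree of height $O(\log n)$, whose leaves are its nodes, with the following property. Suppose a multicommodity demand sends at most $c(S)$ units across each cut $S$ induced by a tree edge. Then it can be routed fractionally with load $O(\log^4n)\,c_e$ on each link $e$.*

Re-root this tree at the leaf $z$. Delete $z$ and any subtree that contains no device, and attach each device to its own leaf. The result is a hierarchy with $h=O(\log n)$ whose sets $S_u$ represent the same cuts. Choose each $K_u^*$ as small as allowed, so that $K_u\le4\beta c(S_u)$.

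For an internal cluster $u$, put $B_u=\sum_{v\text{ child of }u}c(S_v)$. The children partition $S_u$, so

$$c(S_u)\le B_u. \tag{5}$$

**Relays as circuits:** A *word* has $O(\Lambda)$ bits. A *gate* has at most two input words and two output words, and may consult the public coins. Lists are padded to fixed lengths.

**Lemma 3.6.** *There is $Q=\Lambda^{O(1)}$ such that every cluster $u$ outputs at most $Qc(S_u)$ words. At an internal cluster, Algorithm 1 is computed by an acyclic circuit with at most $QB_u$ gates, whose wiring depends on neither the input nor the coins.*

*Proof.* A cluster handles $O(hL\ell)$ tables of its own size. By (5), its inputs and its own tables occupy $\Lambda^{O(1)}B_u$ words. Its output occupies $\Lambda^{O(1)}c(S_u)$ words. Lifting preserves the largest magnitude in a table. So every table entry is at most $\sum_u(\|U_u\|_1+2\|H_u\|_1)$ in magnitude and fits in a word.

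Sorting [13], segmented prefix sums and the Walsh–Hadamard transform on $N$ words have circuits of size $N\log^{O(1)}N$. We can sort a list together with the cells of a table, take segmented prefix sums, and sort again. This adds a list of (address, value) pairs into a table, or looks up a list of addresses. These operations implement sketching of lists, reading of candidates, removal of duplicates, medians and selection of the largest entries.

It remains to sum the lifted tables. Lifting each one separately could be too expensive. Instead, compute for each child

$$F_v(r)=\frac1{K_v}\sum_b(-1)^{\langle r,b\rangle}Y_v[b],\qquad r\in\mathbb F_2^{d_v}.$$

These are dyadic rationals that fit in a word. Padding $r$ with zeros, Fourier inversion gives

$$\sum_v\mathrm{lift}_v(Y_v)[b]=\sum_v\sum_rF_v(r)\,(-1)^{\langle r+\rho_v,\,b\rangle}.$$

So we add each $F_v(r)$ into cell $r+\rho_v$ of an empty array of size $K_u$, and apply one transform. This takes $\Lambda^{O(1)}(K_u+\sum_vK_v)$ gates. □

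**Theorem 3.7.** *For every network $(G,c)$ and all $m,W,\delta$, there is a public-coin protocol with bandwidth $\Lambda^{O(1)}c$ and a fixed communication schedule such that, for every input and every fixed unit vector $q$,*

$$E\hat V=V,\qquad\mathrm{Var}\langle q,\hat V\rangle\le\Phi(\mathbf V;c)+\delta .$$

*Proof.* Each leaf cluster runs on its device, and the output of the root goes to $z$.

Place each gate of an internal cluster $u$ independently, by a random walk down the hierarchy from $u$. From a cluster $u'$, the walk moves to a child $v$ with probability $c(S_v)/B_{u'}$. The gate is placed on the device where the walk ends.

Let $v\prec u$, with connecting path $u=u_0,u_1,\dots,u_t=v$. By (5), a gate of $u$ lands in $S_v$ with probability

$$\prod_{i=0}^{t-1}\frac{c(S_{u_{i+1}})}{B_{u_i}}=\frac{c(S_v)}{B_u}\prod_{i=1}^{t-1}\frac{c(S_{u_i})}{B_{u_i}}\le\frac{c(S_v)}{B_u}.$$

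Thus $S_v$ receives, in expectation, at most $hQc(S_v)$ gates of proper ancestors of $v$. By a Chernoff bound and a union bound, some placement makes this number $O(hQc(S_v)+\log n)$ for all $v$ at once. Fix such a placement.

Consider a wire with exactly one end in $S_v$. All gates in the subtree of $v$ lie inside $S_v$, and all gates of clusters incomparable with $v$ lie outside. So the wire is either an output wire of $v$, or it touches an ancestor's gate placed in $S_v$. Each gate touches at most four wires. Hence at most $\Lambda^{O(1)}c(S_v)$ wires cross $S_v$.

Regard each wire as a unit demand. By Theorem 3.5, these demands have a fractional routing with load $\Lambda^{O(1)}c_e$ on every link. Choose one path for each wire, independently, from its fractional flow. Since $c_e\ge1$, another Chernoff bound and union bound show that some choice keeps every load at $\Lambda^{O(1)}c_e$.

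Fix these paths. Evaluate the gates in topological order, sending one word along the path of each wire. This executes Algorithm 1 exactly, so Theorem 3.4 applies. □

**Cost of CutSketch (Theorem 3.7):** Device $i$ encodes its own vector in time $\Lambda^{O(1)}(\|V_i\|_0+c(\{i\}))$, where $\|V_i\|_0$ counts nonzero entries.

Some bandwidth overhead is unavoidable. On one link of capacity $K\le m/2$, every $K$-sparse vector has $\Phi=0$. Variance at most $1/(12m)$ would let the center recover the vector by rounding, with probability $2/3$. That takes $\Omega(K\log(m/K))$ bits.

### 3.3 Optimality

Zhao et al. show that Poisson sampling dominates all unbiased sampling schemes [1, Lemma 3.4]. The next lemma gives a counterpart for arbitrary interactive protocols.

**Lemma 3.8.** *Let $S_1,\dots,S_\nu$ be disjoint sets of local devices. Draw their inputs independently across groups, and fix all other inputs. Suppose that, for each $a$, the variables $X_{aj}=V_{S_a,j}-EV_{S_a,j}$ are independent over $j$, and each is a linear combination of independent uniform signs. Let $y_{aj}$ be the standard deviation of $X_{aj}$.*

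*For every protocol with bandwidth $c$, there are $p_{aj}\in[0,1]$ with $\sum_jp_{aj}\le2c(S_a)$ such that*

$$E(\hat V_j-V_j)^2\ge\sum_ay_{aj}^2(1-p_{aj}). \tag{6}$$

*If the protocol is unbiased on every input in the support, then also*

$$E(\hat V_j-V_j)^2\ge\sum_{a:\,y_{aj}>0}y_{aj}^2\Big(\frac1{p_{aj}}-1\Big). \tag{7}$$

*Proof.* Let $\omega$ denote all coins. Let $\Pi$ be the transcript of all links that are not internal to a group, and let $\Pi_a$ be its part on the boundary of $S_a$. The output is a function of $(\omega,\Pi)$.

Fix $\omega$ and a possible transcript $\pi$. Let $\mathcal A_a(\pi_a)$ be the set of inputs of group $a$ that produce the outgoing bits of $\pi_a$ when given its incoming bits. By induction on rounds, $\Pi=\pi$ exactly when every group's input lies in its set $\mathcal A_a(\pi_a)$. Thus the groups remain independent given $(\omega,\Pi)$, and the posterior of group $a$ is its prior restricted to $\mathcal A_a(\Pi_a)$.

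The event $\Pi_a=\pi_a$ implies membership in $\mathcal A_a(\pi_a)$. For fixed $\omega$, the transcript $\Pi_a$ takes at most $2^{c(S_a)}$ values. Measuring information in nats,

$$I(\text{input of }S_a;\Pi\mid\omega)=E\ln\frac1{\Pr[\mathcal A_a(\Pi_a)]}\le H(\Pi_a\mid\omega)\le c(S_a). \tag{8}$$

Put $\mu_{aj}=E[X_{aj}\mid\omega,\Pi]$ and $p_{aj}=E\mu_{aj}^2/y_{aj}^2$, with $p_{aj}=0$ if $y_{aj}=0$. We have $\ln Ee^{tX_{aj}}\le t^2y_{aj}^2/2$. By the variational formula for relative entropy, the divergence of the posterior of $X_{aj}$ from its prior is at least

$$\sup_t\big(t\mu_{aj}-t^2y_{aj}^2/2\big)=\mu_{aj}^2/(2y_{aj}^2).$$

Hence $I(X_{aj};\Pi\mid\omega)\ge p_{aj}/2$. Independence over $j$ and (8) give $\sum_jp_{aj}\le2c(S_a)$.

Conditional variances add over the groups. So the mean squared error is at least $\sum_aE\,\mathrm{Var}(X_{aj}\mid\omega,\Pi)$, which is (6).

For (7), put $T=\hat V_j-EV_j$. We may assume $ET^2<\infty$. Conditional independence gives $E\mu_{aj}\mu_{bj}=EX_{aj}X_{bj}=0$ for $a\ne b$. Unbiasedness gives $E[T\mid\text{input}]=\sum_aX_{aj}$, so

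$$E[T\mu_{aj}]=E[TX_{aj}]=y_{aj}^2,\qquad ET^2=E(\hat V_j-V_j)^2+\sum_ay_{aj}^2 .$$

Bessel's inequality now gives $ET^2\ge\sum_{a:\,y_{aj}>0}y_{aj}^2/p_{aj}$, which proves (7). □

**Interpretation (Lemma 3.8):** The right side of (7) is exactly the variance of Poisson sampling in which group $a$ samples the value $y_{aj}$ with probability $p_{aj}$.

A *relabeling* of $\mathbf V$ is an input obtained by letting each device permute its entries and change their signs.

**Theorem 3.9.** *Let a protocol with bandwidth $c$ be unbiased on all relabelings of $\mathbf V$. On some relabeling and at some index $j$,*

$$\mathrm{Var}\,\hat V_j\ge\Phi(\mathbf V;16\ell c).$$

*Proof.* Take a family $S_1,\dots,S_\nu$ attaining $\Phi(\mathbf V;16c)$, and write $c_a=c(S_a)$. To all devices of $S_a$, apply the permutation that sorts $V_{S_a}$ by decreasing magnitude. Then multiply their $j$-th entries by a common uniform sign, independent over $a$ and $j$. Lemma 3.8 applies, and $y_a$ is the sorted vector of magnitudes of $V_{S_a}$.

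Let $\sigma^2$ be the largest variance over all relabelings and indices. Take a power of two $t\le m$, and average (7) over $j\le t$. If $t\ge4c_a$, convexity shows that the average of $1/p_{aj}-1$ is at least $t/(2c_a)-1\ge t/(4c_a)$. Therefore

$$\sigma^2\ge\sum_{a:\,4c_a\le t}\frac{t\,y_{at}^2}{4c_a}.$$

Now sum over the $\ell$ choices of $t$. We have $ty_{at}^2\ge\sum_{t\le j<2t}y_{aj}^2$, and the least power of two that is at least $4c_a$ is below $8c_a$. By Lemma 2.3(b),

$$\ell\sigma^2\ge\sum_a\frac{\|(y_a)_{-8c_a}\|^2}{4c_a}\ge\sum_aC(y_a,16c_a)=\Phi(\mathbf V;16c).$$

Lemma 2.3(a) gives $\Phi(\mathbf V;16c)/\ell\ge\Phi(\mathbf V;16\ell c)$. □

**Optimality of CutSketch (Theorems 3.7 and 3.9):** Build CutSketch for the capacities $16\ell c$, so that its bandwidth is still $\Lambda^{O(1)}c$. Take any class of inputs closed under relabeling. The worst-case maximum variance of CutSketch on this class is at most $\delta$ plus that of the best unbiased protocol with bandwidth $c$.

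The competitor may be interactive and designed for the class, whereas one CutSketch serves all classes. For example, each device may have its own sparsity bound, $\ell_p$ bound or power-law profile.

## 4 APPLICATIONS

We now evaluate the bound in the three settings of [1].

**Federated Learning:** Consider the noise in local gradients, which is uncorrelated across devices. Let $\kappa_i$ be the minimum capacity of a cut separating device $i$ from the center. Put $\Gamma=\sum_iE\|V_i\|^2/\kappa_i$.

**Corollary 4.1.** *If $E\langle V_i,V_{i'}\rangle=0$ for $i\ne i'$, then CutSketch, with bandwidth $\Lambda^{O(1)}c$, has mean squared error at most $\Gamma+\delta$ at every index.*

*Conversely, suppose the entries of $V_i$ are $\pm\alpha_i$, all signs are independent and uniform, and $m\ge4\kappa_{\max}$. Then every unbiased protocol with bandwidth $c$ has mean squared error at least $\Gamma/(8+8\log_2\kappa_{\max})$ at some index.*

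*Proof.* By Lemma 2.3(c),

$$E\,C(V_S,c(S))\le\frac{E\|V_S\|^2}{c(S)}\le\sum_{i\in S}\frac{E\|V_i\|^2}{\kappa_i}.$$

Each device lies in at most $h$ clusters, so the first inequality of (4) gives the upper bound.

Root a Gomory–Hu tree [14] at $z$. This gives each device $i$ a set containing it with capacity $\kappa_i$, and any two of these sets are nested or disjoint. Fix $k$, and take the maximal sets among those of devices with $2^k\le\kappa_i<2^{k+1}$. They are disjoint, cover these devices, and have capacity below $2^{k+1}$.

Condition on the inputs outside these sets, and average (7) over all $m$ indices. As in Theorem 3.9, the average error is at least

$$\sum_a\frac{E\|V_{S_a}\|^2}{4c(S_a)}\ge\sum_{i:\ 2^k\le\kappa_i<2^{k+1}}\frac{\|V_i\|^2}{8\kappa_i}.$$

There are at most $1+\log_2\kappa_{\max}$ choices of $k$. □

Thus each device contributes the error it would contribute if it had the entire network to itself.

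**Distributed State Aggregation:** Suppose device $i$ holds a nonnegative integer vector with $\|V_i\|_1\le w_i$, for integers $w_i\le W$. Put $w(S)=\sum_{i\in S}w_i$, and define

$$\Psi(c)=\max_{S_1,\dots,S_\nu\ \text{disjoint}}\ \sum_a\Big\lfloor\frac{w(S_a)}{c(S_a)}\Big\rfloor^2 .$$

**Corollary 4.2.** *On these inputs, CutSketch with bandwidth $\Lambda^{O(1)}c$ has variance at most $\Psi(c)+\delta$ at every index. If $m\ge\sum_iw_i$, every protocol with bandwidth $c$, biased or not, has mean squared error at least $\Psi(8c)/(8\ell)$ for some such input and index.*

*Proof.* If $w(S)<c(S)$, then $V_S$ has fewer than $c(S)$ nonzero entries, so $C(V_S,c(S))=0$. Otherwise Lemma 2.3(c) bounds it by $(w(S)/(2c(S)))^2\le\lfloor w(S)/c(S)\rfloor^2$. Hence $\Phi\le\Psi$.

Take a family attaining $\Psi(8c)$. Put $b_a=\lfloor w(S_a)/(8c(S_a))\rfloor$, and discard the groups with $b_a=0$. Let $t_a$ be the power of two in $[4c(S_a),8c(S_a))$. Then $b_at_a\le w(S_a)\le m$.

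Distribute $b_a$ copies of each of the items $1,\dots,t_a$ among the devices of $S_a$, within their limits. Independently for each $a$ and $j$, delete all copies of item $j$ from group $a$ with probability $1/2$. Lemma 3.8 applies with $y_{aj}=b_a/2$ for $j\le t_a$.

For a power of two $t\le m$, average (6) over $j\le t$. For a group with $t_a=t$, the average of $p_{aj}$ is at most $1/2$. So the worst error is at least $\sum_{a:\,t_a=t}b_a^2/8$. Summing over the $\ell$ choices of $t$ finishes the proof. □

**Example of a sensor grid:** Take a $\sqrt n\times\sqrt n$ grid with the center in the bottom row. Let each device hold at most $w/n$ items, and let $\varepsilon\le1/\sqrt n$. Give the bottom links capacity $\lceil1/\varepsilon\rceil$ and all other links capacity $\lceil1/(\varepsilon\sqrt n)\rceil$. The total capacity is $O(\sqrt n/\varepsilon)$.

Every set $S$ of devices has $c(S)\ge\sqrt{|S|}/(\varepsilon\sqrt n)$. If $S$ meets the bottom row, it cuts a bottom link, which suffices. Otherwise each column that meets $S$ contains a cut link. If $S$ contains a full row, this gives $\sqrt n$ cut links. If not, each row that meets $S$ also contains a cut link, and $S$ meets at least $\sqrt{|S|}$ rows or columns.

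It follows that $\Psi\le\varepsilon^2w^2$. So $\Lambda^{O(1)}\sqrt n/\varepsilon$ bits in total give variance at most $\varepsilon^2w^2+\delta$. Up to logarithms, this is the known cost when every sensor has a direct link to the center [3, 15]. The routing-tree bound of Huang et al. [4] gives $O(n^{3/4}/\varepsilon)$ words on this network.

**Hierarchical Aggregation:** On shallow trees, CutSketch has an incremental mode like that of [1].

**Corollary 4.3.** *Let $G$ be a tree with $h$ levels, rooted at the center. There is a public-coin scheme that knows $G$ and $c_{\max}$, but not the capacities, in which each device hears its children and then emits a bit stream. Suppose each link $e$ delivers a prefix of at least $\lambda c_e$ bits, for a suitable $\lambda=\Lambda^{O(h)}$, and the prefix lengths do not depend on the coins. Then the guarantee of Theorem 3.4 holds.*

*Proof.* Use $G$ itself as the hierarchy. Let $K_o$ be the least power of two that is at least $2\beta nc_{\max}$. Draw each shift as a full-length vector, and restrict it to the positions that the table sizes require.

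The stream of $v$ has one block for each $K=2\beta,4\beta,\dots,K_o$, in this order. Let $K_v^*$ be the largest $K$ whose block arrives. Block $K$ contains the output of Algorithm 1 for $K_v=K$, under each of the $\Lambda^{O(h)}$ possible sequences of sizes of its ancestors. In computing it, $v$ gives each child $v'$ the size $\min(K,K_{v'}^*)$, whose block it has received.

Block $K$ has $\Lambda^{O(h)}K$ bits, so a suitable $\lambda$ ensures $K_v^*\ge2\beta c(S_v)$. The center therefore obtains exactly the execution of Algorithm 1 for the sizes $K_v^*$. □

**Comparison with resampling:** Connect $N\ge4$ leaves to one relay, and the relay to the center. Give every link capacity $K$. Each leaf holds $T\ge NK$ ones, and the supports share one index $j$ and are otherwise disjoint. Lemma 2.3(c) gives $\Phi\le4NT/K$.

Now run optimal MinMax Sampling with $K$ samples at both levels. Index $j$ reaches the relay with probability at least $NK/(2T)$. Independently, the relay receives at least $NK/2$ other entries in expectation, each of size $T/K$. With $r$ such entries, its MinMax variance is at least $(r/K-1)(T/K)^2$. The final variance at $j$ is therefore $\Omega(N^2T/K)$, a factor $\Omega(N)$ above the cut bound.

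## 5 RELATED WORK

**Sampling algorithms:** The quantity $C(x,K)$ and its optimality on one link are due to Zhao et al. [1]. Huang et al. [3] give optimal sampling rules for frequency estimation with direct links, and Woodruff and Zhang [15] prove corresponding communication lower bounds. Huang et al. [4] treat quantiles on routing trees.

**Sketching algorithms:** Our tables are Count sketches [5], and identifying large entries by bit tests is standard [16]. Correcting a biased sparse estimate by an unbiased estimate of its residual appears in [17]. Tables of unequal width are merged by replication in [18]. The link between hashing and cosets of Walsh coefficients is used in sparse Hadamard transforms [19]. Our additions are the nested random shifts of Lemma 3.1 and the analysis of repeated peeling.

**Computation in networks:** Topology-dependent communication bounds are developed in [8, 9]. Jayaram and Woodruff [7] give point-query protocols on arbitrary graphs with a uniform bound per link. Yang, Grover and Kar [20] study how distortion accumulates for Gaussian data on trees. Tyurin [21] uses Gomory–Hu cuts for decentralized optimization under bandwidth limits. Simulating a decomposition tree by random placement is due to earlier work on congestion, including [10]. Su and Vu [22] use sorting networks for summarization in well-connected graphs.

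**Information-theoretic lower bounds:** Lemma 3.8 combines the rectangle property with an information budget, following the approach of [23, 24]. We know of no earlier scheme that meets a cut bound for the actual partial sums on general networks.

## 6 CONCLUSION

The MinMax variance, summed over disjoint cuts, governs unbiased global aggregation on every undirected network. CutSketch meets this bound on each bounded integer input, with public coins, polylogarithmic bandwidth overhead and a negligible additive term. No unbiased protocol avoids the bound on all relabelings of an input, beyond a logarithmic factor in bandwidth. Directed links, deadlines, the smallest possible overhead, and unknown capacities on general graphs remain open.
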